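\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\title{Flows and Cuts for Random Utility on Budgets:\\
The Order of the Max-Flow Min-Cut Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

\citet{CSZ} (hereafter CSZ) represent the random utility model of \citet{KS} (hereafter KS), with $J$ linear budgets and $K$ goods, by unit flows on a multi-arc powerset digraph. Every arc is labeled by a patch of a budget, and the probability of a patch is the total flow on the arcs bearing its label. Observed choice probabilities therefore act as capacities, each shared by many arcs.

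This note asks whether such a network obeys a max-flow min-cut theorem. The maximum flow is the largest share of the population that can be rational. The minimum cut turns out to be the smallest of the undominance sums of \citet{Koida}. We call the largest ratio of minimum cut to maximum flow, over all data on given budgets, the \textbf{\textit{flow--cut gap}}. There are three results.
\begin{enumerate}
\item With two goods, the maximum flow equals the minimum cut. With any number of goods, the gap is at most $1+\ln|\V|$, where $\V$ is the set of nodes that survive the pruning step of CSZ (Theorem~\ref{thm:upper}).

\item For each fixed $K\ge3$, the largest gap on $J$ budgets is of order $J$ (Theorem~\ref{thm:worst}). We construct data that satisfy every cut inequality, although at most a share $O(1/J)$ of the population can be rational. The same data pass a stronger test, which has one inequality for each submodular function on sets of budgets.

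\item Large gaps do not require special prices. Fix $K\ge3$ and draw prices independently from a bounded density that has bounded support and is bounded away from zero on some ball. With probability tending to one, the gap and $\ln|\V|$ are both of order $J^{(K-1)/(K+1)}$ (Theorem~\ref{thm:random}). The lower bound again comes from data that pass the submodular test.
\end{enumerate}
With a fixed number of three or more goods, the logarithm of the size of the network thus gives the order of the gap, both in the worst case and at random prices.

The closest work is \citet{Koida}. Theorem~1 of their June 2024 version asserts that the cut inequalities characterize rationalizability, and they use the same sums to measure the maximal weight on rational types. Our first result confirms this for two goods, where \citet{HS} had already characterized rationalizability by pairwise inequalities. With three goods the assertion is false, and our other results determine the order of the error.

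The underlying inequalities are familiar in other fields. In Bayesian network learning, cuts are the cluster inequalities of \citet{Jaakkola}, the submodular inequalities appear in \citet[Lemma~7]{CHS}, and neither class is a complete description. In database theory, they correspond to the coverage and polymatroid bounds, between which unbounded gaps are known \citep{Gottlob,Im}. Those settings allow arbitrary set systems. Here the sets must be cut out by half-spaces in a fixed dimension, and the gap is between the submodular test and the model itself.

Section~\ref{sec:setup} recalls the setup. Section~\ref{sec:cuts} defines flows and cuts and states the upper bound. Section~\ref{sec:sharp} states the lower bounds. All proofs are collected in Section~\ref{sec:proofs}.

\section{Review of the Setup in KS and CSZ}\label{sec:setup}

\subsection{Budgets, Patches, and Rational Types}

Let $N=\{1,\dots,J\}$. Budget $j\in N$ is $\B_j=\{y\in\R^K_+:p_j^\top y=1\}$, where the price vectors are distinct and strictly positive. As in CSZ, demand is continuous, so bundles lying on two budgets are ignored. The other bundles $y\in\B_j$ are grouped into \emph{patches} according to the set $\{k:p_k^\top y<1\}$. For a patch $x$, we denote this set by $D(x)$ and call its members the \emph{dominators} of $x$. We write $j(x)$ for the budget containing $x$.

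It is convenient to name patches by rays. If $u\in\R^K_{++}$ and $p_k^\top u\ne p_j^\top u$ for all $k\neq j$, the ray through $u$ meets $\B_j$ in the patch with
\begin{equation}\label{eq:ray}
D(x)=\{k:p_k^\top u<p_j^\top u\}.
\end{equation}

A \emph{choice probability vector} $\rho=(\rho_x)$ gives a probability distribution over the patches of each budget. A \emph{choice type} is such a vector with entries in $\{0,1\}$. It is \emph{rational} if the budgets can be ordered so that each comes after all dominators of its chosen patch. Let $A$ be the matrix whose columns are the rational types. The vector $\rho$ is \emph{rationalizable} if it lies in their convex hull $\mathcal P^{\mathrm{KS}}$.

\subsection{The Multi-arc Powerset Digraph}

For each $S\subseteq N$ and each patch $x$ with $j(x)\notin S$ and $D(x)\subseteq S$, draw an arc labeled $x$ from $S$ to $S\cup\{j(x)\}$. We say that this arc \emph{removes} budget $j(x)$. Only the sets reachable from $\varnothing$ are kept, and they form the node set $\V$. Theorem~2 of CSZ and its proof show that the label sets of the paths from $\varnothing$ to $N$ are exactly the rational types. Hence $\mathcal P^{\mathrm{KS}}$ is the image of the unit flows under the map that adds up the flow on each label.

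\section{Flows, Cuts, and the Upper Bound}\label{sec:cuts}

\subsection{Preliminary Discussion}\label{sec:example}

Consider the three budgets of Example~3.2 in KS:
\[
p_1=(\tfrac12,\tfrac14,\tfrac14),\qquad
p_2=(\tfrac14,\tfrac12,\tfrac14),\qquad
p_3=(\tfrac14,\tfrac14,\tfrac12).
\]
By \eqref{eq:ray}, the ray $u$ meets $\B_j$ in the patch with dominators $\{k:u_k<u_j\}$. Each budget thus has a top patch, with no dominators, and a bottom patch, with two. Give probability $1/2$ to each of these six patches.

At a node where two or three budgets remain, the outgoing labels have total probability $1$ or $3/2$. At a node where one remains, they have total probability $1$. No node is a bottleneck on its own.

Nevertheless, a unit of flow cannot pass. A bottom patch can label only the last arc of a path, so a path using these six patches contains at least two top patches. The top patches have total capacity $3/2$, and the flow is therefore at most $3/4$.\footnote{This obstruction is the additional three-variable inequality discussed by \citet{BC} for Bayesian networks.} The question is how large such a shortfall can become.

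\subsection{Formal Definitions and the Flow--Cut Theorem}

\begin{definition}[Rational share]
The \emph{rational share} $r(\rho)$ is the largest value of a flow from $\varnothing$ to $N$ whose total on the arcs labeled $x$ is at most $\rho_x$, for every patch $x$. By path decomposition,
\begin{equation}\label{eq:lp}
r(\rho)=\max\{\mathbf 1^\top v: Av\le\rho,\ v\ge0\}.
\end{equation}
\end{definition}

The residual $\rho-Av$ has the same mass on every budget, so it can be attributed to unrestricted choice types. Thus $r(\rho)$ is the largest share of rational consumers in any population that generates $\rho$. It equals one exactly when $\rho$ is rationalizable.

\begin{definition}[Cuts and the flow--cut gap]
A \emph{cut} is a set $C$ of patches that contains a label of every path from $\varnothing$ to $N$. Its capacity is $\rho(C)=\sum_{x\in C}\rho_x$, and $\kappa(\rho)$ is the minimum capacity of a cut. The \emph{flow--cut gap} of the budgets is
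\[
\gamma=\sup\{\kappa(\rho)/r(\rho):\kappa(\rho)>0\}.
\]
\end{definition}

Every path meets every cut, and the patches of one budget form a cut. Hence $r(\rho)\le\kappa(\rho)\le1$. For nonempty $R\subseteq N$, let
\[
U(R)=\{x:j(x)\in R,\ D(x)\cap R=\varnothing\}.
\]
These are the patches that \citet{Koida} call undominated in $R$. Lemma~\ref{lem:cuts} below shows that $\kappa(\rho)=\min_R\rho(U(R))$. Their test is therefore the condition $\kappa(\rho)=1$.

\begin{theorem}\label{thm:upper}
Let $\rho$ be a choice probability vector on any collection of budgets.
\begin{enumerate}
\item If $K=2$, then $r(\rho)=\kappa(\rho)$.
\item For every $K$, we have $\kappa(\rho)\le(1+\ln|\V|)\,r(\rho)$. In particular,
\[
\gamma\le1+\ln|\V|\le1+J\ln2.
\]
\end{enumerate}
\end{theorem}

\section{Sharpness with Three or More Goods}\label{sec:sharp}

\subsection{A Stronger Test}

One might try to repair the cut test by adding inequalities that detect the example in Section~\ref{sec:example}. For a set function $h$ on $N$, write $h(j\mid S)=h(S\cup\{j\})-h(S)$. The function is \emph{submodular} if $h(j\mid S)\ge h(j\mid S')$ whenever $S\subseteq S'$ and $j\notin S'$.

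\begin{definition}[Submodular test]
A vector $\rho$ \emph{passes the submodular test} if
\begin{equation}\label{eq:sub}
\sum_x\rho_x\,h\bigl(j(x)\mid D(x)\bigr)\ge h(N)
\end{equation}
for every submodular $h$ with $h(\varnothing)=0$.
\end{definition}

View $h$ as a potential on the nodes. An arc labeled $x$ raises it by at most $h(j(x)\mid D(x))$, and a full path raises it by $h(N)$. Every rationalizable vector therefore passes. Taking $h(S)=\min\{|S\cap R|,1\}$ gives $\rho(U(R))\ge1$, so passing implies $\kappa(\rho)=1$. Taking $h(S)=\min\{|S|,2\}$ rejects the example above.

\subsection{An Example: Three Goods Can Sort Two Signals}

Consider five budgets named $a,b,g,o,o'$, with respective prices
\[
(9,10,14),\quad(10,9,14),\quad(10,10,10),\quad(10,11,8),\quad(11,10,8).
\]
On the last three budgets, allow only the patches in Table~\ref{tab:comparator}.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
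\toprule
Budget & Ray $u$ & Cost of $u$ at $a,b,g,o,o'$ & Dominators\\
\midrule
$g$ & $(5,3,1)$ & $89,91,90,91,93$ & $\{a\}$\\
$g$ & $(3,5,1)$ & $91,89,90,93,91$ & $\{b\}$\\
$o$ & $(6,5,2)$ & $132,133,130,131,132$ & $\{g\}$\\
$o'$ & $(5,3,1)$ & $89,91,90,91,93$ & $\{a,b,g,o\}$\\
\bottomrule
\end{tabular}
\caption{A comparator made of five budgets.}
\label{tab:comparator}
\end{table}

Budgets $g$ and $o$ can be removed once either $a$ or $b$ has been removed. Budget $o'$ needs both. If we read removal as the signal $1$, then $o$ carries the larger of two input signals and $o'$ carries the smaller.

We assemble such comparators into a circuit that approximately counts its $n$ inputs, and feed its output back to all of them. A path can get through this loop only by using a rare patch at more than a third of the inputs, which forces the flow to be small. The submodular test misses this because, roughly, replacing two sets by their union and intersection never increases the sum of their $h$-values.

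\subsection{The Lower-Bound Theorems}

\begin{theorem}\label{thm:worst}
For each $K\ge3$ there is a constant $C$ such that, for every $J$, there are $J$ budgets with $K$ goods and a choice probability vector $\rho$ that passes the submodular test and has $r(\rho)\le C/J$. Consequently, for fixed $K\geq3$, the largest flow--cut gap on $J$ budgets is $\Theta(J)$.
\end{theorem}

\begin{assumption}[Random prices]\label{a:random}
The vectors $p_1,\dots,p_J$ are independent draws from a fixed density on $\R^K_{++}$ that is bounded, has bounded support, and is bounded away from zero on some ball.
\end{assumption}

\begin{theorem}\label{thm:random}
Fix $K\ge3$, let $\alpha=(K-1)/(K+1)$, and suppose that Assumption~\ref{a:random} holds. There is a constant $C$, depending only on $K$ and the density, such that the following statements hold with probability tending to one as $J\to\infty$.
\begin{enumerate}
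\item Some choice probability vector $\rho$ on the $J$ budgets passes the submodular test and has $r(\rho)\le CJ^{-\alpha}$.
\item The flow--cut gap satisfies
\[
C^{-1}J^{\alpha}\le\gamma\le1+\ln|\V|\le CJ^{\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:random}, $\rho$ is chosen after the prices are drawn. The theorem describes what the tests can certify at typical prices and makes no claim about typical demand. The constants in our constructions are large, and we have not optimized them.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin by identifying the cuts.

\begin{lemma}\label{lem:cuts}
A set of patches that meets $U(N\setminus S)$ for every node $S\ne N$ contains all labels of some path from $\varnothing$ to $N$. Moreover, $\kappa(\rho)=\min_{R\ne\varnothing}\rho(U(R))$.
\end{lemma}

\begin{proof}
The labels of the arcs leaving $S$ are exactly $U(N\setminus S)$. A set meeting all of these lets us continue from every node until we reach $N$. Applying this to the complement of a cut shows that every cut contains some $U(N\setminus S)$ with $S\neq N$. Conversely, each $U(R)$ is a cut, because on any path the first arc that removes a member of $R$ has its label in $U(R)$.
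\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $K=2$, and index the rays by $u=(t,1-t)$. The crossings with other budgets divide $\B_j$ at parameters $0=t_{j,0}<t_{j,1}<\dots<t_{j,I_j}=1$. The intervals between them correspond to the patches $x_{1|j},\dots,x_{I_j|j}$.

Form an auxiliary digraph on the pairs $(j,t_{j,i})$. Merge all pairs $(j,0)$ into a source and all pairs $(j,1)$ into a sink. Each patch $x_{i|j}$ gives a forward arc from $(j,t_{j,i-1})$ to $(j,t_{j,i})$, whose length is the probability of that patch, and a reverse arc of length zero. If $\B_j$ and $\B_k$ cross at $t\in(0,1)$, with $\B_j$ the outer budget at smaller parameters, add a crossing arc of length zero from $(j,t)$ to $(k,t)$.

For a choice type $a$, let $F_a(j,t)=1$ if its patch on $\B_j$ lies at parameters below $t$, and let $F_a(j,t)=0$ otherwise. Thus $F_a$ is $0$ at the source and $1$ at the sink. It increases along the crossing arc above exactly when each of the choices on $\B_j$ and $\B_k$ lies strictly below the other budget. Every revealed-preference cycle of length two has this form. With two goods, the absence of such cycles implies acyclicity \citep{Rose}. Hence $a$ is rational if and only if $F_a$ increases along no crossing arc.

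Let $F$ be the distance from the source, and let $\delta$ be its value at the sink. The reverse arcs make $F$ nondecreasing along each budget, and $F$ increases along no crossing arc. For every $\theta\in[0,\delta)$, the indicator of $\{F>\theta\}$ therefore equals $F_a$ for a rational type $a$. The set of $\theta$ for which this type chooses $x_{i|j}$ has length $F(j,t_{j,i})-F(j,t_{j,i-1})$, which is at most the probability of that patch. Integrating over $\theta$ gives $r(\rho)\ge\delta$.

Now take a shortest simple path from source to sink. For a rational $a$, the function $F_a$ increases somewhere on this path, and it can do so only on the forward arc of a chosen patch. The forward arcs of the path thus form a cut of capacity $\delta$. Hence $\kappa(\rho)\le\delta\le r(\rho)$, proving the first statement.

For the second statement, assume $\kappa(\rho)>0$. Duality in \eqref{eq:lp} gives patch weights $\pi\ge0$ with $\pi^\top\rho=r(\rho)$ and $\pi^\top a\ge1$ for every rational $a$. Say that $x$ \emph{covers} a node $S\ne N$ if $x\in U(N\setminus S)$. Then $\rho/\kappa(\rho)$ is a fractional cover of these nodes, with weight $r(\rho)/\kappa(\rho)$.

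By \citet{Chvatal}, a weighted set-cover problem on $m$ elements has an integral cover of weight at most $1+\ln m$ times that of any fractional cover. By Lemma~\ref{lem:cuts}, an integral cover contains a rational type, so its weight is at least one. Therefore $1\le(1+\ln|\V|)\,r(\rho)/\kappa(\rho)$. \qed

\subsection{A Counting Circuit}

A circuit is a digraph whose vertices are called \emph{gates} and whose arcs are called \emph{wires}. We use four kinds of gates.
\begin{itemize}
\item A \emph{relay} copies its one incoming wire to at most two outgoing wires.
\item An \emph{OR gate} has two incoming wires and outputs their maximum.
\item A \emph{comparator} has two incoming wires and outputs their maximum and their minimum.
\item A \emph{seed} has one incoming and one outgoing wire. When we evaluate the circuit, its outgoing wire carries a freely chosen input bit.
\end{itemize}

Let $w_s$ be the least power of two that is at least $(s+3)^2$. Then $w_0=16$ and $w_s\in\{w_{s-1},2w_{s-1}\}$. A module of level $0$ consists of $16$ seeds. A module of level $s\ge1$ takes two modules of level $s-1$ and sorts their $2w_{s-1}$ outputs, ones first. It uses odd--even transposition sort, which consists of $2w_{s-1}$ rounds of comparators on disjoint pairs of neighboring wires \citep[Section~5.3.4]{Knuth}. If $w_s=w_{s-1}$, it then feeds consecutive pairs into OR gates. In either case it has $w_s$ sorted outputs.\footnote{Sorting and then thinning is the summarization device of \citet{MP}.}

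Fix $H\ge1$ and take a module of level $H$, which has $n=16\cdot2^H$ seeds. Discard the first half of its outputs by ending them in relays. Combine the second half by a balanced binary tree of OR gates, and call the final wire $z$. Everything from the seeds to $z$ is the \emph{counting part}. Finally, connect $z$ to the incoming wire of every seed by a tree of relays.

An \emph{$n$-circuit} is any circuit obtained in this way, possibly after subdividing wires by further relays. The name $z$ always refers to the wire leaving the last OR gate. We need two properties.

First, \emph{if $z$ evaluates to $1$, then more than $n/3$ input bits equal $1$}. Pairing replaces $b$ ones by $\lceil b/2\rceil$ ones, so level $s$ raises the fraction of ones by at most $1/(2w_s)$. These errors add up to less than $1/6$. If $z=1$, the fraction at level $H$ exceeds $1/2$, and the property follows.

Second, the counting part carries \emph{weights}. Give weight $2/n$ to each wire leaving a seed. Relays and comparators preserve weights, and OR gates double them. The outputs of level $H$ then have equal weights that sum to $2$. Hence $z$ has weight $1$, every other wire has weight at most $1/2$, and two wires entering the same gate have equal weights.

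\subsection{Data That Implement the Circuit}

The next definition allows for budgets that play no role in the circuit. These are unavoidable when prices are random.

\begin{definition}[Implementation]\label{def:implement}
A vector $\rho$ \emph{implements} an $n$-circuit if $N$ can be partitioned into a set $Z$, with one budget for each gate and each wire, and possibly empty linearly ordered sets $O$, $L$, and $W_g$ (one for each comparator $g$), such that the following hold.
\begin{enumerate}
\item On each budget in $Z$, the set $D(x)\setminus O$ has the distribution in Table~\ref{tab:data}.
\item Each budget $k\notin Z$ gives probability one to a single patch $x$. If $k\in O$, then $D(x)$ consists of earlier members of $O$. If $k\in W_g$, then $D(x)\setminus O$ consists of members of $\{a,b,g,o\}$ and earlier members of $W_g$. If $k\in L$, then $D(x)$ contains no later member of $L$.
\end{enumerate}
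\end{definition}

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Budget & $D(x)\setminus O$ & Probabilities\\
\midrule
Relay $g$ & $\{a\}$ & $1$\\
Seed $g$ & $\{a\}$;\ $\varnothing$ & $1-2/n$;\ $2/n$\\
OR gate or comparator $g$ & $\{a\}$;\ $\{b\}$ & $1/2$;\ $1/2$\\
Minimum wire $o'$ of a comparator $g$ & $\{a,b,g,o\}\cup W_g$ & $1$\\
Any other wire leaving a gate $g$ & $\{g\}$ & $1$\\
\bottomrule
\end{tabular}
\caption{The data on $Z$. The incoming wires of $g$ are $a$ and, if there are two, $b$. The maximum wire of a comparator is $o$.}
\label{tab:data}
\end{table}

\begin{lemma}\label{lem:data}
If $\rho$ implements an $n$-circuit, then $r(\rho)\le6/n$ and $\rho$ passes the submodular test.
\end{lemma}

\begin{proof}
Take a rational type that uses only patches of positive probability, together with an order of the budgets that shows it is rational. Give a seed the input bit $1$ if it chooses a patch with $D(x)\setminus O=\varnothing$. Call a budget \emph{early} if it equals or precedes $z$.

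Every early wire of the counting part evaluates to $1$. Indeed, a seed with bit $0$ follows its incoming wire and hence, through the tree of relays, follows $z$. Its outgoing wire is therefore not early. The claim passes through relays, maxima, and minima by Table~\ref{tab:data}. In particular $z$ evaluates to $1$, so more than $n/3$ seeds have bit $1$. The corresponding patches have total probability $n\cdot2/n=2$. By \eqref{eq:lp}, $r(\rho)\,n/3\le2$.

We turn to the submodular test. Let $\Phi(h)$ be the left side of \eqref{eq:sub} minus the right side. We show that $\Phi(h)\ge0$.

\emph{Step 1: removing $O$ and $L$.} By submodularity, the terms of \eqref{eq:sub} belonging to $O$ sum to at least $h(O)$. Those belonging to $L$ sum to at least $h(N)-h(N\setminus L)$. Adding $O$ to the other dominator sets can only lower their terms. It therefore suffices to treat the function $S\mapsto h(S\cup O)-h(O)$ on $N\setminus(O\cup L)$, and we may assume $O=L=\varnothing$. Adding a multiple of $|S|$ to $h$ does not change $\Phi$, so we may also assume that $h$ is nondecreasing.

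\emph{Step 2: reduction to $h(N)=h(\{z\})$.} Every cycle of the circuit passes through $z$. We can thus list $N$, starting with $z$, so that each $j\ne z$ follows all dominators of all its patches of positive probability. Let $E_j$ be the set of budgets listed before $j$.

Fix $j\ne z$, put $\delta=h(j\mid E_j)\geq0$, and define\footnote{This operation is the principal truncation of polymatroid theory.}
\[
\tilde h(S)=\min\{h(S),\ h(S\cup\{j\})-\delta\}.
\]
This function is nondecreasing, and $\tilde h(\varnothing)=0$ because $h(\{j\})\ge\delta$. It is also submodular. To see this, adjoin a duplicate of $j$ to the ground set, subtract $\delta$ whenever the duplicate is present, and minimize over its presence. Each of these operations preserves submodularity, the first because $h$ is nondecreasing.

For $k\ne j$, considering which term attains the minimum at $S$ shows that $\tilde h(k\mid S)\le h(k\mid S)$. For $S\subseteq E_j$ we have $\tilde h(S)=h(S)$, and hence $\tilde h(j\mid S)=h(j\mid S)-\delta$. Finally, $\tilde h(N)=h(N)-\delta$. It follows that $\Phi(\tilde h)\le\Phi(h)$ and $\tilde h(j\mid E_j)=0$.

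Apply this operation to each $j\ne z$ in turn. Marginal values that have become zero remain zero. We may therefore assume that $h(N)=h(\{z\})$.

\emph{Step 3: summing over gates.} We now omit braces. Let $e_k\ge0$ be the sum of the terms of \eqref{eq:sub} belonging to budget $k$. For a gate $g$, let $\phi_g$ be the sum of $e_k$ over $g$, its outgoing wires, and, for a comparator, $W_g$. The left side of \eqref{eq:sub} is $\sum_g\phi_g$.

For a seed or a relay with outgoing wire $o$, monotonicity and submodularity give, respectively,
\begin{align}
\tfrac2n h(o)&\le\tfrac2n\bigl(h(g)+h(o\mid g)\bigr)\le\phi_g,\label{eq:seed}\\
h(o)&\le h(a)+h(g\mid a)+h(o\mid g)\le h(a)+\phi_g.\label{eq:relay}
\end{align}
For a gate with incoming wires $a,b$ and maximum wire $o$, they give
\begin{equation}\label{eq:two}
h(a,g,o)+h(b,g,o)\le h(a)+h(b)+2e_g+2e_o.
\end{equation}
At an OR gate, this implies
\begin{equation}\label{eq:or}
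2h(o)\le h(a)+h(b)+2\phi_g.
\end{equation}
At a comparator, the left side of \eqref{eq:two} is at least $h(o)+h(a,b,g,o)$. Adding the members of $W_g$ in order, and then $o'$, shows that
\[
h(o')\le h(a,b,g,o)+\sum_{k\in W_g}e_k+e_{o'}.
\]
Therefore
\begin{equation}\label{eq:comp}
h(o)+h(o')\le h(a)+h(b)+2\phi_g.
\end{equation}

Multiply \eqref{eq:relay}, \eqref{eq:or}, and \eqref{eq:comp} by the weight of an incoming wire. Sum them, together with \eqref{eq:seed}, over the gates of the counting part that have an outgoing wire. All wire terms cancel except $h(z)$ and the nonnegative terms of the discarded wires, which remain on the left. Each $\phi_g$ has coefficient at most one. Hence $h(N)=h(z)\le\sum_g\phi_g$, as required.
\end{proof}

\subsection{From the Circuit to Prices}

Put $d=K-1\ge2$ and $[M]=\{1,\dots,M\}$. We first draw the circuit without crossings in an area proportional to $n$. The recursion is of the H-tree kind used in circuit layout \citep{Leiserson}.

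\begin{lemma}\label{lem:layout}
There is $c=c(d)>0$ such that, for all large $m$, the $m\times m^{d-1}$ grid graph contains an $n$-circuit with $n\ge cm^d$ as a subgraph, ignoring directions.
\end{lemma}

\begin{proof}
We draw each module, with the part of the relay tree that supplies its seeds, in a rectangle. One supply wire enters through the bottom. The outputs leave through the top, at least four columns apart. Grid vertices in the interior of a drawn wire become relays. Level $0$ needs a rectangle of constant size.

A round of comparators takes a bounded number of rows. For neighboring wires in columns $i<i'$, place the gate at $(i+1,y)$. The left input arrives from below through $(i,y-1)$ and $(i+1,y-1)$. The right input arrives along row $y$. One output goes left to $(i,y)$ and then up. The other goes up to row $y+1$, right to column $i'$, and then up. An OR gate is drawn in the same way with one output omitted.

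To draw level $s$, put two drawings of level $s-1$ side by side, join their supply wires by a relay underneath, and put the $O(w_s)$ rounds on top. This changes the width and height from $(X,Y)$ to $(2X+O(1),\,Y+O(w_s))$.

We may then \emph{turn} the drawing. Extend the outputs up and to the right side along nested L-shaped paths, extend the supply wire down and to the left side, and rotate by a right angle. This adds $O(w_s)$ to the height and then exchanges width and height.

Take $H=dq$, and turn after each of the first $2q$ levels only. Two consecutive levels with turns double each side and add $O(s^2)$. Since $\sum_s s^22^{-s/2}<\infty$, both sides are $O(2^q)$ at level $2q$. At level $H$ the width is $O(2^{(d-1)q})$ and the height is $O(2^q+H^3)=O(2^q)$. The final OR tree, and a path taking $z$ around the rectangle to the bottom, do not change these orders. The drawing fits in the given grid when $2^q$ is a sufficiently small constant fraction of $m$, and $n=16\cdot2^{dq}$.
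\end{proof}

Laying the long side along a Hamiltonian path of $[M]^{d-1}$ makes the $M\times M^{d-1}$ grid a spanning subgraph of the grid $[M]^d$. We use this identification below.

We now place $[M]^d$ on a paraboloid in price space.\footnote{On a paraboloid, half-spaces correspond to balls. \citet{BV} use a related description by discs for deterministic revealed preference with three goods.} Fix $p^\circ\in\R^K_{++}$ and a small $\beta>0$, and set $M'=5M$. Give a price vector $p$, with components $p^1,\dots,p^K$, the affine coordinates
\begin{equation}\label{eq:coords}
\xi^i=\frac{M'}{\beta}(p^i-p^{\circ i})\quad(i\le d),\qquad
\zeta=\frac{3M'^2}{\beta}\sum_{i=1}^K(p^i-p^{\circ i}).
\end{equation}
Write $\tau=\zeta-|\xi|^2$. For $\theta\in Q=[0,M']^d$, define the \emph{score} of budget $k$ by
\[
s_\theta(k)=|\xi_k-\theta|^2+\tau_k=\zeta_k-2\theta^\top\xi_k+|\theta|^2.
\]
Up to a term independent of $k$, this equals $p_k^\top u(\theta)$, where
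\[
u(\theta)=\frac{M'}{\beta}\,(3M'-2\theta^1,\dots,3M'-2\theta^d,3M')\in\R^K_{++}.
\]
Call $\theta$ \emph{generic} if all scores are distinct. Such points are dense, since the difference of two scores is a nonzero affine function of $\theta$. By \eqref{eq:ray}, a generic $\theta$ selects on each budget the patch whose dominators are the budgets with lower scores.

Fix a sufficiently small constant $\eta>0$. The \emph{cell} of $q\in\mathbb Z^d\cap Q$ is the set of prices with $|\xi-q|\le\eta$ and $|\tau|\le\eta$. The cells are disjoint. By \eqref{eq:coords}, they lie within $O(\beta)$ of $p^\circ$, uniformly in $M$. Call a site $v\in[M]^d$ \emph{occupied} if the cell of every point of $4v+\{0,1,2,3\}^d$ contains the price vector of some budget.

\begin{lemma}\label{lem:realize}
Suppose that $M\geq4$, that no three price vectors are collinear, and that the subgraph of $[M]^d$ on the occupied sites contains an $n$-circuit. Then some choice probability vector on all $J$ budgets implements an $n$-circuit.
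\end{lemma}

\begin{proof}
Move the gate at $v$ to $4v$. Replace each wire by a wire, a relay, and a wire, placed at the three lattice points between its gates. Gates and wires now have distinct positions in $\mathbb Z^d$, and each wire is at distance one from its two gates. Distinct comparators are at least four apart. The only positions at distance less than two from a comparator are its own and those of its four wires. Choose one budget from the cell of each position, and let $Z$ be the set chosen.

We first construct $O$, starting from the empty set. As long as some budget outside $Z\cup O$ has a patch whose dominators all lie in $O$, append it to $O$ and give that patch probability one. When this process stops, the budget outside $O$ with the lowest score at a generic $\theta$ must belong to $Z$. By continuity,
\begin{equation}\label{eq:floor}
s_\theta(k)\ge\min_{j\in Z}s_\theta(j)
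\qquad\text{for all }k\notin O\text{ and }\theta\in Q.
\end{equation}
We now find the three kinds of patches in Table~\ref{tab:data}. All strict comparisons below between squared distances to positions carry over to scores when $\eta$ is small.

\emph{No dominator outside $O$.} At a generic $\theta$ near the position of a seed, that seed has the lowest score in $Z$. By \eqref{eq:floor}, the selected patch has $D(x)\setminus O=\varnothing$.

\emph{One dominator outside $O$.} Let $k,k'\in Z$ have positions at distance one. The squared distance from their midpoint is $1/4$ for these two positions and at least $5/4$ for all others. The hyperplane $\{\theta:s_\theta(k)=s_\theta(k')\}$ passes within $O(\eta)$ of the midpoint. It thus contains a nonempty relatively open set on which $k$ and $k'$ are the only minimizers in $Z$.

No third budget $k''$ ties with them on this entire set. Otherwise $s_\theta(k'')-s_\theta(k)$ would be a constant multiple of $s_\theta(k')-s_\theta(k)$, and the three price vectors would be collinear. By \eqref{eq:floor}, there is therefore a point of the set at which all other budgets outside $O$ score strictly higher. Move to a nearby generic point where $k'$ scores below $k$. The selected patch on $k$ has $D(x)\setminus O=\{k'\}$.

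\emph{Minimum wires.} Let a comparator $g$ have position $q$, and let $o'$ have position $q+e$, where $e$ is a unit vector. The squared distances from $q-e/5$ are $1.44$ for $o'$, at most $1.04$ for $a,b,g,o$, and at least $3.24$ for all other positions. Choose a generic $\theta_g$ within $\eta$ of $q-e/5$. Let $W_g$ consist of the budgets outside $Z\cup O$ that score below $o'$ at $\theta_g$, ordered by score. On $o'$ and on every member of $W_g$, use the patch selected by $\theta_g$. These patches have the dominators required by Definition~\ref{def:implement}.

The sets $W_g$ are disjoint. Indeed, suppose that $k\in W_g\cap W_{g'}$ with $g\ne g'$. Then $|\theta_g-\theta_{g'}|\ge3.5$, and at the midpoint $\theta$ of these two points,
\[
s_\theta(k)=\tfrac12s_{\theta_g}(k)+\tfrac12s_{\theta_{g'}}(k)-\tfrac14|\theta_g-\theta_{g'}|^2<2-3=-1.
\]
This contradicts \eqref{eq:floor}, because every score in $Z$ is at least $-\eta$.

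Finally, let $L$ contain all remaining budgets. Use one common generic $\theta$ for them, and order them by score. Assigning the probabilities in Table~\ref{tab:data} completes the implementation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

By enlarging $C$, we may assume that $J$ is large. Let $M=\lfloor J^{1/d}/4\rfloor$, and take $\beta$ small enough that all cells consist of positive prices. Using $(4M)^d\le J$ budgets, we can make every site occupied. Add arbitrary budgets to bring the total to $J$. The cells have nonempty interiors, so the prices can be chosen with no three collinear.

By Lemmas~\ref{lem:layout} and~\ref{lem:realize}, some $\rho$ implements an $n$-circuit with $n\ge cM^d$. By Lemma~\ref{lem:data}, it passes the submodular test and has $r(\rho)\le6/n=O(1/J)$. Since $\kappa(\rho)=1$, the gap is $\Omega(J)$. Theorem~\ref{thm:upper} gives the matching upper bound. \qed

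\subsection{Proof of Theorem~\ref{thm:random}}

At the scale we need, a constant fraction of the sites will be unoccupied. The next lemma routes a grid around them. Its argument is in the spirit of Lipschitz percolation \citep{Dirr}.

\begin{lemma}\label{lem:perc}
There is $\varepsilon>0$ with the following property. Fix $d\ge2$ and delete the vertices of the $M\times M^{d-1}$ grid independently, each with probability at most $\varepsilon$. With probability tending to one as $M\to\infty$, what remains contains a subdivision of the $m\times m^{d-1}$ grid, where $m=\lfloor M/400\rfloor$.
\end{lemma}

\begin{proof}
Write the grid as $[X]\times[Y]$, in either orientation. Put $\sigma=100$ and $k=\lfloor Y/(4\sigma)\rfloor$. We construct $(1/\sigma)$-Lipschitz functions $f_1,\dots,f_k:\R\to\R$, starting from $f_0=0$. At stage $i$, begin with $f=f_{i-1}+\sigma$. While some deleted vertex $(x_0,y_0)$ satisfies $|f(x_0)-y_0|<\sigma$, replace $f(x)$ by
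\[
\max\{f(x),\ y_0+\sigma-|x-x_0|/\sigma\}.
\]
Since $f$ only increases, each deleted vertex is used at most once over all stages. Let $f_i$ be the function at the end of stage $i$. Then $f_i\ge f_{i-1}+\sigma$, and its graph has vertical distance at least $\sigma$ from every deleted vertex.

We claim that $f_k\le3\sigma k$ everywhere, with probability tending to one. During stage $i$, the current function is the maximum of the constant $\sigma i$ and the tent functions introduced so far, each raised by $\sigma$ for every elapsed stage. Suppose that $f_k(x)>3\sigma k$. Take the tent attaining this value, then the earlier tent whose value caused it to be introduced, and continue until the constant is reached.

In chronological order, this gives distinct deleted vertices $(x_t,y_t)$, $t=1,\dots,\ell$, used at stages $i_1\le\dots\le i_\ell$. With $\Delta_t=|x_{t+1}-x_t|$, they satisfy $|y_1-\sigma i_1|<\sigma$ and
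\[
\bigl|y_{t+1}-y_t-\sigma-\sigma(i_{t+1}-i_t)+\Delta_t/\sigma\bigr|<\sigma.
\]
Summing yields
\[
3\sigma k<f_k(x)\le y_\ell+\sigma+\sigma(k-i_\ell)
\le\sigma k+2\sigma\ell-\sum_t\Delta_t/\sigma.
\]
Hence $\ell>k$, $\sum_t\Delta_t\le2\sigma^2\ell$, and $\sum_t|y_{t+1}-y_t|\le5\sigma\ell$. The $\ell$ vertices thus lie, in order, on a lattice walk of $3\sigma^2\ell$ steps that starts at the first of them. There are at most $XY\,8^{3\sigma^2\ell}$ such sequences, and each is deleted with probability at most $\varepsilon^\ell$. For small $\varepsilon$, the sum over $\ell>k$ is at most $XY2^{-k}$, which tends to zero. This proves the claim.

Apply the construction in both orientations. We obtain $\lfloor Y/400\rfloor$ nearly horizontal curves and $\lfloor X/400\rfloor$ nearly vertical curves across the rectangle. By the contraction principle, two curves from different families cross exactly once. No deleted vertex is within $\ell_\infty$-distance $20$ of a curve.

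Replace each nearly horizontal curve by a lattice path through the points $(x,\lfloor f_i(x)\rfloor)$, and treat the other family in the same way. Around each crossing, take the square of $\ell_\infty$-radius $10$ centered at a nearest lattice point. These squares are disjoint, contain no deleted vertex, and each meets only its own two paths. Outside the squares the paths are disjoint.

The four arms reach each square on four different sides, within distance $3$ of the midpoints of those sides. Reroute each arm along its side to the midpoint and then straight to the center. The result contains a subdivision of the $\lfloor X/400\rfloor\times\lfloor Y/400\rfloor$ grid, which contains the required grid.
\end{proof}

We now prove the first statement of the theorem. Choose $p^\circ$ and $\beta$ so that, for every $M$, all cells lie in the ball where the density is bounded away from zero. Each cell has a fixed volume in the coordinates $(\xi,\zeta)$, and the map \eqref{eq:coords} has determinant $3M'^{K+1}/\beta^K$. Each cell therefore has probability at least $c_0M^{-(K+1)}$, with $c_0>0$ independent of $M$.

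Set $M=\lfloor(J/C_0)^{1/(K+1)}\rfloor$ for a large constant $C_0$. Extend the prices to an infinite independent sequence and consider its first $J'$ terms, where $J'$ is an independent Poisson variable with mean $J/2$. For this sample the cells are empty independently, each with probability at most $e^{-c_0C_0/2}$. If $C_0$ is large enough, the sites are unoccupied independently, each with probability at most $\varepsilon$. Moreover, $J'\le J$ with probability tending to one.

By Lemmas~\ref{lem:perc} and~\ref{lem:layout}, with probability tending to one the occupied sites contain an $n$-circuit with $n=\Omega(M^{K-1})=\Omega(J^\alpha)$. Almost surely no three prices are collinear. Lemmas~\ref{lem:realize} and~\ref{lem:data} give the first statement, and with it $\gamma\ge C^{-1}J^\alpha$.

In view of Theorem~\ref{thm:upper}, it remains to bound $|\V|$. For a node $S\ne N$, let $T(S)$ be the set of budgets removed by its outgoing arcs. Each member of $T(S)$ is the unique minimizer of some linear function over the prices in $N\setminus S$. The prices in $T(S)$ are therefore in convex position.

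The set $T(S)$ determines $S$. For a ray $u$ without ties, the minimizer of $p_j^\top u$ over $j\notin S$ belongs to $T(S)$. By continuity,
\[
\mu(u):=\min_{j\in T(S)}p_j^\top u=\min_{j\notin S}p_j^\top u
\qquad\text{for all }u\ge0.
\]
Thus every $k\notin S$ satisfies $p_k^\top u\ge\mu(u)$ for all $u\geq0$. On the other hand, each $k\in S$ is removed along a path to $S$ by a patch whose bundles satisfy $p_k^\top y=1<\mu(y)$. Hence $|\V|$ is at most the number of subsets of the prices that are in convex position, counting the empty set.

\citet{Barany} shows that $k$ independent uniform points in a convex body in $\R^K$ are in convex position with probability at most $(C_1k^{-2/(K-1)})^k$, where $C_1$ does not depend on $k$. Our density is at most a constant multiple of the uniform density on a cube, so the same bound holds for it with a larger $C_1$. Since $1+2/(K-1)=1/\alpha$,
\[
\mathbb E|\V|\le1+\sum_{k=1}^J\binom Jk\bigl(C_1k^{-2/(K-1)}\bigr)^k
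\le1+\sum_{k=1}^J\bigl(eC_1J\,k^{-1/\alpha}\bigr)^k.
\]
The logarithm of the $k$th term is $(k/\alpha)\ln\bigl((eC_1J)^\alpha/k\bigr)\le(eC_1J)^\alpha/\alpha$. By Markov's inequality, $1+\ln|\V|\le CJ^\alpha$ with probability tending to one, for a sufficiently large $C$. \qed

\end{document}
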